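# Order doubling on graded meshes for nonsingular Neumann control problems for the stationary Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite element approximation, by standard stable pairs of order $k$, of nonsingular solutions of the optimality system for distributed and Neumann control of the stationary Navier–Stokes equations. For the Neumann control, Gunzburger, Hou, and Svobodny obtained the orders $k$ in $H^{1/2}(\Gamma)$ and $k+\frac12$ in $L^2(\Gamma)$. We show that, for smooth data on any Lipschitz polygon, the same discrete equations give order $2k$ in $H^{1/2}(\Gamma)$ on explicit graded meshes that still have $O(h^{-2})$ elements. The boundary velocity converges with the same order, which for velocity elements of degree $k$ is the best possible. The rates follow from a weighted best approximation estimate, with a quadratic remainder, that holds on sufficiently fine shape-regular meshes of Lipschitz polyhedra in two and three dimensions.

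## 1. Introduction

We ask how accurately finite elements of fixed degree can determine the boundary control in the following problem. Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a bounded, connected polyhedral domain with Lipschitz boundary $\Gamma$. Convexity is not assumed. One minimizes

$$
\frac14\int_\Omega\sum_{i=1}^d(u_i-u_{0,i})^4+\frac12\int_\Gamma|g_b|^2+\frac12\int_\Omega|g_d|^2 \tag{1.1}
$$

over velocities $u$, pressures $p$, and controls $g_b,g_d$ related by

$$
-2\nu\operatorname{div}D(u)+u\cdot\nabla u+\nabla p=f+g_d,\qquad \operatorname{div}u=0\quad\text{in }\Omega, \tag{1.2}
$$

$$
-pn+2\nu D(u)n+\nu\alpha u=f_b+g_b\quad\text{on }\Gamma. \tag{1.3}
$$

Here $D(u)$ is the symmetric part of $\nabla u$. The viscosity $\nu$, the desired flow $u_0$, the forces $f,f_b$, and the coefficient $\alpha$ are given.

Gunzburger, Hou, and Svobodny [12] derived an optimality system for $(u,p)$ and an adjoint pair $(\xi,\sigma)$, with $g_d=-\xi$ and $g_b=-\xi|_\Gamma$. They discretized it by a stable pair of order $k$. Their main estimate [12, Theorem 4.3] concerns a branch of nonsingular solutions: if the solution has $H^{m+1}\times H^m$ regularity, $1\le m\le k$, the error in $H^1\times L^2$ is $O(h^m)$. With the help of a duality argument that needs $H^2$ regularity, they deduced [12, Corollary 4.5]

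$$
\|g_b-g_b^h\|_{1/2,\Gamma}\le Ch^m,\qquad \|g_b-g_b^h\|_{0,\Gamma}\le Ch^{m+1/2}. \tag{1.4}
$$

We keep their discrete equations and the hypothesis of nonsingularity. We strengthen the main estimate by inserting a weight that discounts the approximation error away from $\Gamma$ (Theorem 3.3). For this we assume that $f\in H^{m-1}$, that $u_0\in W^{m-1,6}$, and that the elements have the usual local interpolation operators.

The principal consequence is Theorem 4.2. For $d=2$ and smooth data, on explicit graded meshes with $O(h^{-2})$ elements,

$$
\|g_b-g_b^h\|_{1/2,\Gamma}+\|u-u^h\|_{1/2,\Gamma}\le Ch^{2k}. \tag{1.5}
$$

No regularity of the solution is assumed there, and the angles of the polygon are arbitrary. For the lowest Taylor–Hood pair, the orders $2$ and $5/2$ in (1.4) both become $4$, with the same order of unknowns. For $d=3$ we obtain a gain that is in general smaller, under regularity assumptions on the solution (Corollary 4.1).

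Some comments on earlier work are needed. Later analyses of Navier–Stokes control, such as [6, 10], treat constrained distributed controls. For Neumann problems and elements of fixed degree, the best boundary estimates known to us concern scalar equations and stop at order $k+1$. Linear elements give order two in $L^2(\Gamma)$, up to logarithms, under mesh grading or angle conditions [2, 18]. Order $k+1$ in the maximum norm on graded polygonal meshes, with a logarithm if $k=1$, is proved in [14]. A gain of half an order for boundary quantities in FEM–BEM coupling is proved in [15].

The closest antecedent is the work of Pfefferer and Winkler [19]. They refine toward the whole boundary to obtain, up to logarithms, as much as order two for the normal derivative of linear element solutions of the Poisson equation. We take the idea of such meshes from them. Methods that also raise the polynomial degree reach high or exponential rates for scalar problems [4, 13, 22], whereas here the element is fixed. One may regard (1.5) as a two-dimensional counterpart of the nodal superconvergence of Douglas and Dupont [8].

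The proof uses superapproximation as in [3, 17] and a compactness argument of the kind introduced in [20]. Weights combined with Hardy's inequality were used in [9] to estimate the interior error. Our additional device is to apply the weight only to the part of a function that vanishes on $\Gamma$. As a result, the dual problems need no regularity up to the boundary.

In §2 we recall the optimality system and prove the regularity results that we need. The weighted estimate is proved in §3. In §4 we derive rates of convergence and a lower bound. In §5 we treat the drag functional and partial controls. We close this section with notation.

The norms of $H^s(\Omega)$ and $H^s(\Gamma)$ are $\|\cdot\|_s$ and $\|\cdot\|_{s,\Gamma}$. For a set $B$, $\|\cdot\|_B$ is the norm of $L^2(B)$. The $L^2$ inner products are $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$. Powers of vectors are taken componentwise. We write $\lesssim$ for an inequality up to a constant independent of the mesh, of the point on the branch, and of the parameter $\varepsilon$ of §3.3. We set

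$$
a(w,v)=2\int_\Omega D(w):D(v),\qquad b(v,q)=-\int_\Omega q\operatorname{div}v,\qquad c(u,w,v)=\int_\Omega(u\cdot\nabla w)\cdot v .
$$

For a pair $y=(v,q)$ we put $\partial y=(\nabla v,q)$ and $S(y)=2D(v)-q\,\mathrm{Id}$. With $\delta(x)=\operatorname{dist}(x,\Gamma)$, Hardy's inequality reads

$$
\|v/\delta\|_0\lesssim\|\nabla v\|_0\qquad\forall v\in H^1_0(\Omega). \tag{1.6}
$$

## 2. The optimality system and its regularity

**2.1. Nonsingular branches.** Fix an integer $m\ge1$. Throughout we assume that

$$
f\in H^{m-1}(\Omega)^d,\quad u_0\in W^{m-1,6}(\Omega)^d,\quad f_b\in L^2(\Gamma)^d,\quad \alpha\in L^\infty(\Gamma). \tag{2.1}
$$

Let $X=H^1(\Omega)^{2d}\times L^2(\Omega)^2$. Its elements are written $y=(v,q)$ or $z=(w,\pi)$, where $v=(v_1,v_2)$ and $q=(q_1,q_2)$. Operators act on each of the two velocity–pressure pairs, and bilinear forms are summed over them. Put

$$
A(z,y)=a(w,v)+b(v,\pi)+b(w,q),\qquad A_1(z,y)=A(z,y)+(w,v).
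$$

With $\lambda=1/\nu$ and $\varphi=((u,\xi),(\lambda p,\lambda\sigma))$, the optimality system of [12, §3.2] is

$$
A(\varphi,y)+G(\varphi;y)=0\qquad\forall y\in X, \tag{2.2}
$$

where

$$
\begin{aligned}
G(\varphi;y)={}&(\alpha u,v_1)_\Gamma+\lambda\big[c(u,u,v_1)-(f-\xi,v_1)-(f_b-\xi,v_1)_\Gamma\big]\\
&+(\alpha\xi,v_2)_\Gamma+\lambda\big[c(v_2,u,\xi)+c(u,v_2,\xi)-((u-u_0)^3,v_2)\big].
\end{aligned}
$$

Let $G'(z,y)$ be the derivative of $G(\cdot\,;y)$ at $\varphi$ in the direction $z$, and let $L=A+G'$. The form $G'$ is compact, because in each of its terms one of the two arguments enters only through its norm in $L^4(\Omega)$ or $L^2(\Gamma)$.

As in [12], we fix a *branch of nonsingular solutions*. This is a continuous map $\lambda\mapsto\varphi\in X$ on a compact interval $\Lambda\subset(0,\infty)$ such that (2.2) holds and $z\mapsto L(z,\cdot)$ is an isomorphism of $X$ onto $X^*$. The inverse and its transpose are then bounded uniformly on $\Lambda$.

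If $z$ is smooth with compact support in $\Omega$, integration by parts gives

$$
G'(z,y)=(w,\mathcal Lv),\qquad \mathcal Lv=\kappa_1\nabla v+\kappa_0v. \tag{2.3}
$$

The entries of $\kappa_1$ are linear combinations of the components of $u$ and $\xi$. Those of $\kappa_0$ are linear combinations of $1$ and the components of $\nabla u$, $\nabla\xi$, and $(u-u_0)^2$.

**2.2. Interior regularity.** We use the classical interior estimate for the Stokes system [1]. Let $B'$ be a smaller ball concentric with a ball $B$. If $z\in H^1(B)\times L^2(B)$, $-\operatorname{div}S(z)=F$, and $\operatorname{div}w$ is constant, then

$$
\|\partial z\|_{W^{i+1,s}(B')}\le C\big(\|F\|_{W^{i,s}(B)}+\|\partial z\|_B\big),\qquad i\ge0,\quad s\in\{\tfrac32,2\}. \tag{2.4}
$$

Fix a Whitney covering of $\Omega$ by balls $B_j=B(x_j,\rho_j)$, $\rho_j=\delta(x_j)/16$, such that the concentric balls $8B_j$ have bounded overlap.

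**Lemma 2.1.** *The rescaled coefficients $\hat\kappa_1(x)=\rho_j\kappa_1(x_j+\rho_jx)$ and $\hat\kappa_0(x)=\rho_j^2\kappa_0(x_j+\rho_jx)$ satisfy, on $B(0,4)$,*

$$
\|\hat\kappa_1\|_{W^{m-1,\infty}}\lesssim1,\qquad \|\hat\kappa_0\|_{W^{m-1,3}}\lesssim\rho_j+\rho_j^{2-d/2}\|\partial\varphi\|_{8B_j}\lesssim1. \tag{2.5}
$$

*Hence $\hat{\mathcal L}=\hat\kappa_1\nabla+\hat\kappa_0$ is bounded from $H^{i+1}$ to $H^i$ for $0\le i\le m-1$, uniformly in $j$.*

*Proof.* Write $\rho=\rho_j$. In the new variable, multiply $u,\xi,u_0$ by $\rho$ and the pressures by $\rho^2$, and mark the results with hats. Since $H^1(\Omega)\subset L^6(\Omega)$, the norms of $\hat\varphi$ in $H^1\times L^2$ and of $\hat u_0$ in $W^{m-1,6}$ are $O(\rho^{1/2})$ on $B(0,8)$. The two pairs in $\hat\varphi$ solve Stokes systems with the forces

$$
\lambda(\rho^3f-\rho^2\hat\xi-\hat u\cdot\nabla\hat u),\qquad \lambda\big(\hat u\cdot\nabla\hat\xi-(\nabla\hat u)^T\hat\xi+(\hat u-\hat u_0)^3\big).
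$$

These lie in $L^{3/2}$. On shrinking balls, (2.4) successively bounds the velocities by $C\rho^{1/2}$ in $W^{2,3/2},H^2,\dots,H^{m+1}$, ending on $B(0,6)$. The forces are therefore $O(\rho)$ in $H^{m-1}(B(0,6))$. One more application of (2.4) gives

$$
\|\partial\hat\varphi\|_{H^m(B(0,4))}\lesssim\rho+\rho^{2-d/2}\|\partial\varphi\|_{8B_j}.
$$

Also, $(\hat u-\hat u_0)^2$ is $O(\rho)$ in $W^{m-1,3}$. The Sobolev imbeddings now give (2.5). The last assertion follows from Leibniz's rule and $H^{i+1}\subset W^{i,6}$. □

The next lemma splits a solution of the transposed linearized system into two parts. One is controlled by the local data, and the other is smooth.

**Lemma 2.2.** *Let $z\in X$ satisfy $L(y,z)=(F,v)+(\Phi,q)$ for all smooth $y$ with compact support in $\Omega$, where $F\in L^2_{\rm loc}$ and $\Phi\in H^1_{\rm loc}$. Put $\eta_j=\|F\|_{4B_j}+\|\nabla\Phi\|_{4B_j}$. Then $z=z_j'+z_j''$ on $2B_j$, where*

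$$
\|\nabla\partial z_j'\|_{2B_j}\lesssim\eta_j,\qquad \sum_j\rho_j^{2m}\|\nabla^m\partial z_j''\|_{2B_j}^2\lesssim\|z\|_X^2+\sum_j\rho_j^2\eta_j^2 .
$$

*Proof.* Let $\rho=\rho_j$, and let $\bar w$ be the mean of $w$ on $4B_j$. In the rescaled variable put $\hat z=(w-\bar w,\rho\pi)$, $\hat F=\rho^2F$, and $\hat\Phi=\rho\Phi$. On $B(0,4)$,

$$
-\operatorname{div}S(\hat z)=\hat F-\hat{\mathcal L}\hat w-\hat\kappa_0\bar w,\qquad-\operatorname{div}\hat w=\hat\Phi .
$$

With norms over this ball, set

$$
N'=\|\hat F\|_{L^2}+\|\nabla\hat\Phi\|_{L^2},\qquad N''=N'+\|\partial\hat z\|_{L^2}+|\bar w|\,\|\hat\kappa_0\|_{H^{m-1}}.
$$

We claim that for $i=0,\dots,m$ we can write $\hat z=Y_i+Z_i$ on $B(0,4-2i/m)$, with

$$
\|Y_i\|_{H^2\times H^1}\lesssim N',\qquad\|Z_i\|_{H^{i+1}\times H^i}\lesssim N''.
$$

For $i=0$ take $Y_0=0$. Suppose that the claim holds for some $i<m$. Let $\bar\Phi$ be the mean of $\hat\Phi$ on $B(0,4)$, and let $\hat{\mathcal L}$ act on a pair through its velocity.

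Choose a solution $Y_{i+1}$ of the Stokes system with force $\hat F-\hat{\mathcal L}Y_i$ and divergence $\bar\Phi-\hat\Phi$, whose norm in $H^2\times H^1$ is $O(N')$. One is obtained by extending the data and taking volume potentials. Then $Z_{i+1}=\hat z-Y_{i+1}$ has constant divergence and is $O(N'')$ in $H^1\times L^2$. Its force is $-\hat{\mathcal L}Z_i-\hat\kappa_0\bar w$, which is $O(N'')$ in $H^i$ by Lemma 2.1. Now (2.4) proves the claim for $i+1$.

Scale $Y_m$ back to obtain $z_j'$, and put $z_j''=z-z_j'$. The first estimate follows, and (2.5) gives

$$
\rho^m\|\nabla^m\partial z_j''\|_{2B_j}\lesssim\rho\eta_j+\|\partial z\|_{4B_j}+\rho^{d/2}|\bar w|+\rho|\bar w|\,\|\partial\varphi\|_{8B_j}.
$$

Here $\rho^{d/2}|\bar w|\lesssim\|w\|_{4B_j}$ and $\rho|\bar w|\lesssim\rho^{1-d/6}\|w\|_{L^6(\Omega)}\lesssim\|z\|_X$. Squaring and summing completes the proof. □

**2.3. Regularity in a polygon.** The following lemma is needed only for Theorem 4.2. Let $d=2$, and let $r(x)$ be the distance from $x$ to the nearest vertex. Suppose that

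$$
f,u_0\in C^k(\overline\Omega)^2,\qquad f_b\text{ and }\alpha\text{ are of class }C^{k+1}\text{ on each closed side.} \tag{2.6}
$$

We quote two facts about divergence-free weak solutions in $H^1\times L^2$ of the Stokes system with prescribed traction $S(z)n$. Each comes with the corresponding estimate.

(i) In a bounded plane Lipschitz domain, a force in $L^{3/2}(\Omega)$ and a traction in $L^2(\Gamma)$ give a solution in $W^{1,4}\times L^4$. After subtraction of a volume potential, this follows from the $H^{3/2}\times H^{1/2}$ regularity of the $L^2$ traction problem [7, 16].

(ii) Near an interior point or a point of a straight part of the boundary, a force in $W^{i-1,4}$ and a traction that is the trace of a $W^{i,4}$ function give a solution locally in $W^{i+1,4}\times W^{i,4}$, for $i\ge1$ [1].

**Lemma 2.3.** *If $d=2$ and (2.6) holds, then $\|\partial\varphi\|_{L^4(\Omega)}\lesssim1$ and $|\nabla^k\partial\varphi|\lesssim r^{-k-1/2}$ in $\Omega$.*

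*Proof.* The two pairs in $\varphi$ have forces in $L^{3/2}(\Omega)$. Their tractions are $\lambda(f_b-\xi)-\alpha u$ and $-(\alpha+\lambda u\cdot n)\xi$, which lie in $L^2(\Gamma)$. So (i) gives the first bound, and $u$ and $\xi$ are bounded.

Fix $x\in\Omega$. Let $\rho=c_0r(x)$, with $c_0=c_0(\Omega)$ so small that $B(x,\rho)$ meets at most one side and contains no vertex. Put

$$
\hat u(x')=\rho^{-1/2}\big(u(x+\rho x')-u(x)\big),
$$

define $\hat\xi$ likewise, and multiply the pressures by $\rho^{1/2}$. The resulting pairs are bounded in $W^{1,4}\times L^4$, uniformly in $x$. Their tractions are the ones above multiplied by $\rho^{1/2}$, and their forces are

$$
\lambda\rho^{3/2}(f-\xi)-\lambda\rho\,u\cdot\nabla\hat u,\qquad \lambda\rho^{3/2}(u-u_0)^3+\lambda\rho\big(u\cdot\nabla\hat\xi-(\nabla\hat u)^T\xi\big).
$$

In these expressions $u=u(x)+\rho^{1/2}\hat u$ and $\xi=\xi(x)+\rho^{1/2}\hat\xi$, so no negative power of $\rho$ occurs.

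For $i\ge1$, the space $W^{i,4}$ is an algebra and multiplies $W^{i-1,4}$. Applying (ii) for $i=1,\dots,k+1$ on shrinking balls, we bound the pairs in $W^{k+2,4}\times W^{k+1,4}\subset C^{k+1}\times C^k$. Evaluation at $x'=0$ gives the second bound. □

## 3. Finite element approximation

**3.1. The discrete problem.** We consider conforming, uniformly shape-regular simplicial meshes, with element diameters $h_T\lesssim h$. Quasi-uniformity is not required. The union of the elements that touch $T$ is denoted by $T^*$.

Let $V^h\subset H^1(\Omega)^d$ and $S^h\subset L^2(\Omega)$ consist of piecewise polynomials of bounded degree, and let $X^h=(V^h)^2\times(S^h)^2$. We make three assumptions, with $k\ge m$.

**(F1)** $V^h$ contains the continuous piecewise polynomials of degree $k$. If $k\ge2$, $S^h$ contains those of degree $k-1$. If $k=1$, it contains either the piecewise constants or the continuous piecewise linear functions.

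**(F2)** On each $T$ there is a linear projection $J$ of the continuous pairs onto $X^h|_T$. It acts separately on velocities and pressures and is uniformly bounded in the maximum norm. Applied elementwise to a smooth pair, or to the product of a smooth function and a member of $X^h$, it yields a member of $X^h$.

**(F3)** $\|q\|_0\lesssim\sup_{0\ne v\in V^h}b(v,q)/\|v\|_1$ for all $q\in S^h$.

The canonical interpolant of an element serves as $J$. Thus the Taylor–Hood, MINI, and conforming Crouzeix–Raviart pairs are covered, under their usual mesh restrictions.

Put $[y]_T=\|\partial y\|_T+h_T^{-1}\|v\|_T$. By (F1) there is a linear quasi-interpolant $I:X\to X^h$ of Clément type such that $Iy|_T$ depends only on $y|_{T^*}$ and

$$
[y-Iy]_T\lesssim h_T^i\|\nabla^i\partial y\|_{T^*},\qquad0\le i\le k. \tag{3.1}
$$

Korn's inequality, (F3), and the theory of saddle point problems [11] give

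$$
\|z\|_X\lesssim\sup\{A_1(z,y):y\in X^h,\ \|y\|_X=1\}\qquad\forall z\in X^h. \tag{3.2}
$$

The discrete optimality system of [12] is to find $\varphi^h\in X^h$ such that

$$
A(\varphi^h,y)+G(\varphi^h;y)=0\qquad\forall y\in X^h. \tag{3.3}
$$

The discrete controls are $g_d^h=-\xi^h$ and $g_b^h=-\xi^h|_\Gamma$.

**3.2. The known energy estimate.** We quote the following from [5] and [12, Theorems 4.1 and 4.3]. For small $h$ and all $\lambda\in\Lambda$, (3.3) has exactly one solution in a ball of fixed radius about $\varphi$. The error $E=\varphi-\varphi^h$ satisfies

$$
\|E\|_X\lesssim\mathcal E:=\inf_{\psi\in X^h}\|\varphi-\psi\|_X, \tag{3.4}
$$

and $\mathcal E\to0$ uniformly on $\Lambda$. This result uses only (3.2), the approximation property of $X^h$, the polynomial form of $G$, and the compactness of $G'$. In particular, it does not need convexity.

Subtracting (3.3) from (2.2) and expanding $G$, we find that

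$$
|L(E,y)|\lesssim\mathcal E^2\|y\|_X\qquad\forall y\in X^h. \tag{3.5}
$$

**3.3. Weights.** Fix $M\ge1$, on which all constants may depend. A continuous function $\vartheta:\Omega\to(0,1]$ is called *admissible* for a mesh if

$$
M^{-1}\le\vartheta(x')/\vartheta(x)\le M\quad\text{whenever }|x'-x|\le\delta(x)/2, \tag{3.6}
$$

$$
\min\{1,h_T/\delta(x)\}\le M\vartheta(x)\quad\text{whenever }x\in T\cap\Omega. \tag{3.7}
$$

For example, $1$ and $\min\{1,h/\delta\}$ are admissible, with a suitable $M$, for all our meshes.

The values of $\vartheta$ on a patch $T^*$ are comparable. Indeed, either $\vartheta$ is bounded below there by a fixed small constant, or (3.7) places the patch inside a ball to which (3.6) applies.

For the proofs we replace $\vartheta$ by $\exp\sum_j\chi_j\log\vartheta(x_j)$, where $\{\chi_j\}$ is a Whitney partition of unity subordinate to $\{2B_j\}$. This function is comparable to $\vartheta$. After enlarging $M$, we may therefore assume that $\vartheta$ is smooth and that $|\nabla^i\log\vartheta|\lesssim\delta^{-i}$ for $i=1,2$.

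We next modify $\vartheta^m$ so that it descends slowly from the value $1$. Let $\varepsilon>0$ be small. Let $\chi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $s_1=1+\varepsilon^{-1}\log(1/\varepsilon)$ and

$$
\omega=\Psi\big(\log(\varepsilon/\vartheta)\big),\qquad\Psi(s)=\exp\Big(-m\int_0^s\big[\varepsilon\chi(s')+(1-\varepsilon)\chi(s'-s_1)\big]\,ds'\Big).
$$

For $s\le s_1$ we have $|\Psi'|+|\Psi''|\lesssim\varepsilon\Psi$. For $s\ge s_1$ we have $|\Psi'|+|\Psi''|\lesssim\Psi\le\varepsilon$. Consequently,

$$
\min\{1,(\vartheta/\varepsilon)^m\}\le\omega\le\min\{1,C_\varepsilon\vartheta^m\},\qquad\delta|\nabla\omega|+\delta^2|\nabla^2\omega|\lesssim\min\{\varepsilon,\omega\}. \tag{3.8}
$$

Call an element *deep* if $\vartheta<\varepsilon$ somewhere in it. On all other elements $\omega=1$, and by (3.7) these include the elements that touch $\Gamma$. Assign each deep element to one ball $B_j$ that it meets, and let $\mathcal T_j$ be the set of elements assigned to $B_j$. Let $\omega_T$ be the value of $\omega$ at the barycenter of $T$.

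By (3.8), the values of $\omega$ on $8B_j$ are comparable. For small $\varepsilon$ and $T\in\mathcal T_j$, (3.6)–(3.8) give

$$
T^*\subset2B_j,\qquad h_T/\rho_j\lesssim\varepsilon,\qquad(h_T/\rho_j)^m\lesssim\varepsilon\omega_T. \tag{3.9}
$$

We shall use the norms

$$
\|y\|_\pm^2=\sum_T\omega_T^{\pm2}[y]_T^2 .
$$

Let $X^\circ=H_0^1(\Omega)^{2d}\times L^2(\Omega)^2$, and let $\gamma(z)\in\mathbb R^2$ be the mean of $\operatorname{div}w$ over $\Omega$. Define $Pz$ to be the solution of the Stokes system with zero force, divergence $\gamma(z)$, boundary velocity $w|_\Gamma$, and pressure of mean zero. Then $P$ is a bounded projection on $X$ with kernel $X^\circ$ [11], and

$$
A(Pz,y)=-(\gamma(z),q)\qquad\forall y\in X^\circ. \tag{3.10}
$$

For $T\in\mathcal T_j$ put $b_T(y)=(h_T/\rho_j)^{d/2}\|\partial Py\|_{4B_j}$. By (2.4) and (3.9),

$$
h_T^{m+d/2}\max_{T^*}|\nabla^m\partial Py|\lesssim\varepsilon\omega_Tb_T(y),\qquad\sum_{T\text{ deep}}b_T(y)^2\lesssim\|Py\|_X^2. \tag{3.11}
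$$

Finally, write $y^\circ=(v^\circ,q^\circ)=y-Py$ and define

$$
Wy=Py+\omega y^\circ=\omega y+(1-\omega)Py.
$$

**Lemma 3.1.** *For all $y\in X$,*

$$
\|Wy\|_X\lesssim\|y\|_X,\qquad\|Wy\|_X\lesssim\|y\|_+, \tag{3.12}
$$

$$
\|Py\|_X+\|\omega v^\circ/\delta\|_0+\|\omega\partial y^\circ\|_0+\|\omega\partial y\|_0+\|\omega v\|_{L^6(\Omega)}+\|v\|_{1/2,\Gamma}\lesssim\|Wy\|_X. \tag{3.13}
$$

*Moreover, for each $z\in X$ there are numbers $n_T\ge0$ such that, for all $y\in X$,*

$$
|L(z,y)|\lesssim\sum_Tn_T[y]_T,\qquad\sum_Tn_T^2\lesssim\|z\|_X^2,\qquad\sum_T\omega_T^2n_T^2\lesssim\|Wz\|_X^2. \tag{3.14}
$$

*In particular, $|L(z,y)|\lesssim\|Wz\|_X\|y\|_-$.*

*Proof.* The first bound in (3.12) follows from (1.6) and (3.8).

For the second, note that $\nabla\omega$ vanishes outside the deep elements, on which $\delta\ge h_T$. Hence $\|\omega y\|_X\lesssim\|y\|_+$. The same bound holds for $Py=P(\omega y)$. If $v_P$ is the velocity of $Py$, it remains to bound $|\nabla\omega||v_P|$ in $L^2$. We write $v_P=(v_P-\omega v)+\omega v$, apply (1.6) to the first term, and use $\delta\ge h_T$ for the second.

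Since $PWy=Py$, both $Py$ and $\omega y^\circ=Wy-Py$ are bounded in $X$ by $C\|Wy\|_X$. Applying (1.6) to $\omega v^\circ$ bounds $\omega v^\circ/\delta$. This in turn bounds $\omega\nabla v^\circ=\nabla(\omega v^\circ)-v^\circ\otimes\nabla\omega$. The rest of (3.13) follows from $\omega y=\omega Py+\omega y^\circ$ and the Sobolev and trace theorems.

For (3.14), let $\zeta=1+|u|+|\xi|+|u-u_0|^2\in L^3(\Omega)$ and

$$
n_T=\|\partial z\|_T+\|w\|_{L^6(T)}\|\partial\varphi\|_T+\|\zeta w\|_T+\|w\|_{L^2(T\cap\Gamma)}.
$$

By scaling, $\|v\|_{H^1(T)}+\|v\|_{L^3(T)}+\|v\|_{L^2(T\cap\Gamma)}\lesssim[y]_T$. Hölder's inequality, applied to each term of $L$, gives the first bound. Next,

$$
\sum_T\omega_T^2n_T^2\lesssim\|\omega\partial z\|_0^2+\|\omega w\|_{L^6(\Omega)}^2+\|w\|_{0,\Gamma}^2,
$$

so (3.13) gives the third bound. The second follows in the same way, with $1$ in place of $\omega$. □

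**Lemma 3.2.** *For all $y\in X^h$, we have $JWy\in X^h$ and*

$$
\|Wy-JWy\|_X\lesssim\varepsilon\|Wy\|_X,\qquad\|Wy-JWy\|_-\lesssim\varepsilon\|y\|_X.
$$

*Proof.* The pair $(1-\omega)Py$ is smooth on $\overline\Omega$, so $JWy\in X^h$ by (F2). On elements that are not deep, $Wy=y=JWy$.

Let $T$ be deep. For $z$ smooth on $T$, put

$$
\langle z\rangle_T=h_T^{d/2}\big(\max_T|\partial z|+h_T^{-1}\max_T|w|\big).
$$

By (F2) and an inverse inequality, $[z-Jz]_T\lesssim\langle z-Jz\rangle_T\lesssim\langle z\rangle_T$. On $T$ we write

$$
Wy=JPy+(1-\omega)y'+\omega y'',\qquad y'=Py-JPy,\qquad y''=y-JPy\in X^h|_T.
$$

Taylor's theorem and (3.11) give $\langle y'\rangle_T\lesssim\varepsilon\omega_Tb_T(y)$. Since $h_T|\nabla\omega|\lesssim1$, the same bound holds for $(1-\omega)y'$.

Let $\omega_1$ be the linear Taylor polynomial of $\omega$ at the barycenter, and let $v''_T$ be the value of $v''$ there. Up to a member of $X^h|_T$, the product $\omega y''$ equals

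$$
\big((\omega-\omega_T)(v''-v_T'')+(\omega-\omega_1)v''_T,\ \ (\omega-\omega_T)q''\big).
$$

By (3.8), (3.9), and inverse inequalities, the quantity $\langle\cdot\rangle_T$ for this pair is at most $C\varepsilon\omega_T(\|\partial y''\|_T+\|v''/\delta\|_T)$. Since $y''=y^\circ+y'$, we conclude that

$$
[Wy-JWy]_T\lesssim\varepsilon\omega_T\big(\|\partial y^\circ\|_T+\|v^\circ/\delta\|_T+b_T(y)\big).
$$

Summing squares and using (3.11) and (3.13) gives the first estimate. Dividing by $\omega_T$ before summing, and using (1.6), gives the second. □

**3.4. The weighted error estimate.** For an admissible weight, put

$$
\mathcal E_\vartheta=\inf_{\psi\in X^h}\|\vartheta^m\partial(\varphi-\psi)\|_0 .
$$

**Theorem 3.3.** *Let $\Omega$ be a Lipschitz polyhedral domain in $\mathbb R^d$, $d=2$ or $3$. Assume (2.1) and (F1)–(F3), with $1\le m\le k$, on shape-regular meshes. Let $\varphi$ be a branch of nonsingular solutions, and let $\varphi^h$ be the discrete branch of §3.2. For every $M$ there are $h_0>0$ and $C$ such that, for $h\le h_0$, all $\lambda\in\Lambda$, and every weight $\vartheta$ admissible with constant $M$,*

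$$
\|\vartheta^m\partial(\varphi-\varphi^h)\|_0+\|u-u^h\|_{1/2,\Gamma}+\|g_b-g_b^h\|_{1/2,\Gamma}\le C(\mathcal E_\vartheta+\mathcal E^2), \tag{3.15}
$$

$$
\|u-u^h\|_0+\|g_d-g_d^h\|_0\le C(h\mathcal E+\mathcal E_\vartheta+\mathcal E^2). \tag{3.16}
$$

*Proof.* We shall show that, for a suitable fixed $\varepsilon$,

$$
\|WE\|_X\le C(\mathcal E_\vartheta+\mathcal E^2). \tag{3.17}
$$

Since $\vartheta^m\le\omega$, (3.15) will then follow from (3.13).

*Step 1: reduction to a dual problem.* Given $\psi\in X^h$, put $U=(\varphi-\psi)-I(\varphi-\psi)$. Then $U^h=U-E$ belongs to $X^h$. By (3.12), (3.1), and (3.8),

$$
\|WU\|_X\lesssim C_\varepsilon\|\vartheta^m\partial(\varphi-\psi)\|_0. \tag{3.18}
$$

Apply (3.2) to $JWU^h$ and use the first estimate of Lemma 3.2. For small $\varepsilon$ we obtain $y\in X^h$ with $\|y\|_X=1$ and $\|WU^h\|_X\lesssim|A_1(WU^h,y)|$. Therefore

$$
\|WE\|_X\lesssim\|WU\|_X+|A_1(WE,y)|.
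$$

By nonsingularity, there is a unique $Z\in X$ such that

$$
L(z,Z)=A_1(Wz,y)-L(z,Wy)\qquad\forall z\in X, \tag{3.19}
$$

and $\|Z\|_X\lesssim1$. Thus $A_1(WE,y)=L(E,Wy+Z)$. The function $JWy+IZ$ belongs to $X^h$ and is bounded in $X$. Subtracting it, and using (3.5) and Lemmas 3.1 and 3.2, we get

$$
\|WE\|_X\lesssim\|WU\|_X+\mathcal E^2+\big(\varepsilon+\|Z-IZ\|_-\big)\|WE\|_X. \tag{3.20}
$$

It remains to show that $\|Z-IZ\|_-$ is small. The product rule gives

$$
A(\omega z^\circ,y^\circ)-A(z^\circ,\omega y^\circ)=K(z^\circ,y^\circ):=\int_\Omega\big(w^\circ\cdot S(y^\circ)\nabla\omega-v^\circ\cdot S(z^\circ)\nabla\omega\big).
$$

By (3.10) and the symmetry of $A$, we may rewrite (3.19) as

$$
\begin{aligned}
L(z,Z)={}&K(z^\circ,y^\circ)-\big(\gamma(z),(1-\omega)q^\circ\big)+\big(\gamma(y),(1-\omega)\pi^\circ\big)\\
&+\big(w-(1-\omega)w^\circ,v\big)-G'(z,Wy).
\end{aligned} \tag{3.21}
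$$

*Step 2: elements that are not deep.* By (3.8) and (1.6), $|K(z^\circ,y^\circ)|\lesssim\varepsilon\|z\|_X$.

The other four functionals of $z$ in (3.21) lie in a compact subset of $X^*$ that is independent of the mesh and of $\lambda,\vartheta,\varepsilon,y$. We check them in order.

- The first ranges over a bounded subset of a fixed two-dimensional space.
- For the second, the functions $\omega$ satisfy $0\le\omega\le1$ and $|\nabla\omega|\lesssim1/\delta$, so they form a relatively compact subset of $L^2(\Omega)$.
- The third is bounded by $C(\|w\|_0+\|w^\circ\|_0)$, and the map $z\mapsto(w,w^\circ)$ is compact from $X$ to $L^2$.
- For the fourth, $Wy$ is bounded in $X$, while $G'$ is compact and depends continuously on $\lambda$.

Hence $Z=Z_1+Z_2$, where $\|Z_1\|_X\lesssim\varepsilon$ and $Z_2$ lies in a fixed compact subset of $X$. By (3.1) and the density of smooth pairs,

$$
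\Big(\sum_T[Z-IZ]_T^2\Big)^{1/2}\lesssim\varepsilon+o(1), \tag{3.22}
$$

where $o(1)\to0$ as $h\to0$, uniformly in the other parameters. This bounds the contribution of the elements that are not deep, since $\omega_T=1$ on them.

*Step 3: deep elements.* If $z$ is smooth with compact support, then $z^\circ=z$ and $\gamma(z)=0$. Also, $L(z,Py)=-(\gamma(y),\pi)+G'(z,Py)$ by (3.10). Adding this to (3.21), we see that $\tilde Z=Z+Py$ satisfies the hypothesis of Lemma 2.2 with

$$
F=S(y^\circ)\nabla\omega+\operatorname{div}(v^\circ\otimes\nabla\omega+\nabla\omega\otimes v^\circ)+\omega v-\mathcal L(\omega v^\circ),
$$

$$
\Phi=v^\circ\cdot\nabla\omega-\gamma(y)\omega .
$$

By (3.8) and the case $i=0$ of Lemma 2.1,

$$
\rho_j\eta_j\lesssim\omega(x_j)\,\big\|\,|\partial y^\circ|+|v^\circ|/\delta+|v|+|\gamma(y)|\,\big\|_{4B_j}.
$$

Hardy's inequality therefore gives $\sum_j\omega(x_j)^{-2}\rho_j^2\eta_j^2\lesssim1$.

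Let $T\in\mathcal T_j$. Apply (3.1) to the two parts of $\tilde Z$ furnished by Lemma 2.2, and use (3.9):

$$
[\tilde Z-I\tilde Z]_T\lesssim h_T\|\nabla\partial\tilde Z_j'\|_{T^*}+\varepsilon\omega_T\,\rho_j^m\|\nabla^m\partial\tilde Z_j''\|_{T^*}. \tag{3.23}
$$

Since $h_T\lesssim\varepsilon\rho_j$ and $\omega\le1$, it follows that

$$
\sum_{T\text{ deep}}\omega_T^{-2}[\tilde Z-I\tilde Z]_T^2\lesssim\varepsilon^2\Big(\|\tilde Z\|_X^2+\sum_j\omega(x_j)^{-2}\rho_j^2\eta_j^2\Big)\lesssim\varepsilon^2.
$$

By (3.1) and (3.11), the same bound holds with $Py$ in place of $\tilde Z$. It therefore holds for $Z$.

*Step 4: conclusion.* Steps 2 and 3 give $\|Z-IZ\|_-\lesssim\varepsilon+o(1)$. The constant in (3.20) does not depend on $\varepsilon$. We can thus fix $\varepsilon$, and then $h_0$, so that the last term of (3.20) is absorbed on the left. Taking the infimum over $\psi$ in (3.18) proves (3.17).

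To prove (3.16), let $e=(u-u^h,\xi-\xi^h)$, and let $Y\in X$ solve $L(z,Y)=(e,w)$ for all $z\in X$. Then $\|Y\|_X\lesssim\|e\|_0$, and Lemma 2.2 applies with $F=e$ and $\Phi=0$. Use the analogue of (3.23) on deep elements and (3.1) with $i=0$ on the others. This gives numbers $a_T',a_T''$ such that

$$
[Y-IY]_T\lesssim h\,a_T'+\omega_Ta_T'',\qquad\sum_T\big(|a_T'|^2+|a_T''|^2\big)\lesssim\|e\|_0^2 .
$$

By (3.14) and (3.5),

$$
\|e\|_0^2=L(E,Y-IY)+L(E,IY)\lesssim\big(h\|E\|_X+\|WE\|_X+\mathcal E^2\big)\|e\|_0 .
$$

Now (3.16) follows from (3.4) and (3.17). □

*Remark.* The choice $\vartheta=1$ gives back the energy rate of [12]. A smaller weight lets the approximation error on an element at distance $\delta$ from $\Gamma$ enter the boundary error with a factor as small as $(h_T/\delta)^m$.

## 4. Rates of convergence on graded meshes

**4.1. Refinement toward the boundary.** Let $\frac12\le\mu\le1$. Let $t$ be a positive Lipschitz function on $\overline\Omega$ with $|\nabla t|\le\min\{1,t/\delta\}$. It will be the size of the boundary elements. Put

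$$
\vartheta=\Big(\frac t{\delta+t}\Big)^\mu,\qquad H=t^\mu(\delta+t)^{1-\mu}.
$$

We consider shape-regular meshes with

$$
h_T\lesssim H(x)\qquad\text{for all }x\in T. \tag{4.1}
$$

The weight $\vartheta$ is admissible for such meshes. Indeed, $|\nabla\log\vartheta|\le4/\delta$, which gives (3.6). Moreover, $h_T/\delta\lesssim\vartheta$ where $\delta\ge t$, and $\vartheta\ge\frac12$ elsewhere, which gives (3.7).

There are meshes satisfying (4.1) with $O(1+\int_\Omega H^{-d})$ elements. To obtain one, start from a suitably labeled coarse mesh and repeatedly mark for bisection the elements with $h_T>\min_TH$. Since $|\nabla H|\le2$, we have $H\le3h_T$ on a marked element. Summing over generations shows that $O(\int_\Omega H^{-d})$ elements are marked in all. Restoring conformity changes this count by at most a constant factor [21].

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.3, and assume (4.1) with $t=h^{1/\mu}$. Put $e_\Gamma=\|u-u^h\|_{1/2,\Gamma}+\|g_b-g_b^h\|_{1/2,\Gamma}$. For small $h$ the following hold.*

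(a) *If the branch is bounded in $H^{m+1}\times H^m$, then $e_\Gamma\le Ch^{m/\mu}$. In particular, $e_\Gamma\le Ch^{2m}$ for $\mu=\frac12$.*

(b) *If the branch is bounded in $W^{m+1,\infty}\times W^{m,\infty}$ and $\mu\ne\frac12+\frac1{4m}$, then $e_\Gamma\le Ch^{\min\{2m,\,(m+1/2)/\mu\}}$.*

*Proof.* By (3.1), $\mathcal E\lesssim h^m$ and $\mathcal E_\vartheta\lesssim\|(\vartheta H)^m\nabla^m\partial\varphi\|_0$. Here $\vartheta H=h^2(\delta+t)^{1-2\mu}\le t$, which proves (a).

The norm $\|(\vartheta H)^m\|_0$ is $O(h^{2m})$ if $2m(2\mu-1)<1$, and $O(t^{m+1/2})$ if $2m(2\mu-1)>1$. This proves (b). □

*Remark.* These meshes need only $O(h^{-d})$ elements if $\mu>1-1/d$. For $\mu=\frac12$ the count is $O(h^{-2}|\log h|)$ if $d=2$ and $O(h^{-4})$ if $d=3$. Part (a) asks of the solution exactly the regularity assumed in [12, Theorem 4.3]. For $d=3$ and $O(h^{-3})$ elements, part (b) gives order $2$ if $m=1$, and every order below $\frac32m+\frac34$ if $m\ge2$.

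**4.2. Polygons.** In the presence of corners, smooth data need not give a smooth solution. In two dimensions, a further grading toward the vertices removes the regularity hypothesis, and no logarithm appears in the number of elements. Let $h\le1$ and choose

$$
\frac12<\mu<\frac12+\frac1{4k},\qquad0<\beta<\frac1{4k},\qquad t=h^{1/\mu}\big(r+h^{1/\beta}\big)^{1-\beta/\mu}. \tag{4.2}
$$

These parameters do not depend on the angles of the polygon.

**Theorem 4.2.** *Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon, let the data satisfy (2.6), and let $\varphi$ be a branch of nonsingular solutions. There are shape-regular meshes with $O(h^{-2})$ elements that satisfy (4.1)–(4.2). On any shape-regular meshes satisfying (4.1)–(4.2), and for any spaces satisfying (F1)–(F3),*

$$
\|g_b-g_b^h\|_{1/2,\Gamma}+\|u-u^h\|_{1/2,\Gamma}\le Ch^{2k}, \tag{4.3}
$$

$$
\|g_d-g_d^h\|_0+\|u-u^h\|_0+h\|\varphi-\varphi^h\|_X\le Ch^{k+1}, \tag{4.4}
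$$

*for small $h$, uniformly in $\lambda\in\Lambda$.*

*Proof.* Put $r_h=h^{1/\beta}$ and $R=r+r_h$. Then $t=R(r_h/R)^{\beta/\mu}\le R$, $\delta\le R$, and $|\nabla t|\le t/R$. Thus §4.1 applies. Furthermore,

$$
h\,r^{\mu-\beta}\delta^{1-\mu}\le H\le2hR^{1-\beta},\qquad\vartheta H\le h^2R^{2\mu-2\beta}\delta^{1-2\mu}.
$$

Polar coordinates at the vertices show that

$$
\int_\Omega\delta^{s}r^{s'}<\infty\qquad\text{if }s>-1\text{ and }s+s'>-2. \tag{4.5}
$$

Taking $s=2\mu-2$ and $s'=2\beta-2\mu$, we obtain $\int_\Omega H^{-2}\lesssim h^{-2}$. This proves the first assertion.

Next take $m=k$ and estimate $\varphi-I\varphi$. The patches $T^*$ that meet $\{r\le r_h\}$ lie in $\{r\le Cr_h\}$. By (3.1) with $i=0$ and Lemma 2.3, their contribution to either $\mathcal E$ or $\mathcal E_\vartheta$ is at most

$$
C\|\partial\varphi\|_{\{r\le Cr_h\}}\lesssim r_h^{1/2}\le h^{2k}.
$$

On the remaining patches $R\le2r$. There we use (3.1) with $i=k$ and the pointwise bound of Lemma 2.3. Altogether,

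$$
\mathcal E^2\lesssim h^{4k}+h^{2k}\int_\Omega r^{-1-2k\beta},
$$

$$
\mathcal E_\vartheta^2\lesssim h^{4k}+h^{4k}\int_\Omega\delta^{2k(1-2\mu)}\,r^{4k(\mu-\beta)-2k-1}.
$$

The first integral is finite by (4.5). In the second, (4.2) gives $s=2k(1-2\mu)>-1$ and $s+s'=-1-4k\beta>-2$, so it is finite as well. Hence $\mathcal E\lesssim h^k$ and $\mathcal E_\vartheta\lesssim h^{2k}$. The estimates now follow from Theorem 3.3 and (3.4). □

**4.3. A lower bound.** In terms of the number $N$ of triangles, (4.3) gives the rate $N^{-k}$. We show that no other shape-regular meshes can improve this estimate.

**Proposition 4.3.** *Let $d=2$ and $\alpha=1$, and fix $\nu>0$. There are data satisfying (2.6), with a nonsingular global minimizer, for which the following holds. On every sufficiently fine shape-regular mesh with $N$ triangles, and for spaces satisfying (F1)–(F3) whose velocities have degree at most $k$,*

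$$
\|u-u^h\|_{0,\Gamma}\gtrsim\|u-u^h\|_1^2\gtrsim N^{-k}.
$$

*Proof.* For a small fixed $\tau>0$, let

$$
u=u_0=\tau\nabla\operatorname{Re}(x_1+ix_2)^{k+2},\qquad f=u\cdot\nabla u,\qquad f_b=2\nu D(u)n+\nu u .
$$

With $p=\sigma=0$ and $\xi=0$, this solves (2.2) and has cost zero. The linearized system is block triangular. Its diagonal blocks are $O(\tau)$ perturbations of the Stokes operator with a Robin condition. The solution is therefore nonsingular for small $\tau$.

Let $e=u-u^h$, so that $\|e\|_1\to0$ as $h\to0$. Testing the discrete adjoint equation with $\xi^h$ gives $\|\xi^h\|_1\lesssim\|e\|_1^3$ for small $\tau$ and $h$. Put

$$
\ell(v)=\nu a(e,v)+\nu(e,v)_\Gamma+c(e,u,v)+c(u,e,v).
$$

Test the exact and discrete state equations with $u^h$ and subtract. Since $b(u^h,p^h)=0$,

$$
\ell(u^h)=c(e,e,u^h)+(\xi^h,u^h)+(\xi^h,u^h)_\Gamma .
$$

By Korn's inequality, there is $c_1>0$, independent of $\tau$, such that

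$$
\ell(u)=\ell(e)+\ell(u^h)\ge(c_1-C\tau-C\|e\|_1)\|e\|_1^2\gtrsim\|e\|_1^2 .
$$

On the other hand, $u$ is harmonic and divergence free, and $\nabla u$ is symmetric. When we integrate by parts in $\ell(u)$, the volume terms therefore cancel, and

$$
\ell(u)=(f_b+(u\cdot n)u,\,e)_\Gamma .
$$

This proves the first inequality.

On each triangle, $\nabla^{k+1}e=\nabla^{k+1}u$ is a fixed nonzero tensor. An inverse inequality gives $\|\nabla e\|_T^2\gtrsim|T|^{k+1}$. Finally, $\sum_T|T|^{k+1}\ge|\Omega|^{k+1}N^{-k}$ by Jensen's inequality. □

*Remark.* The proposition concerns the velocity term in (4.3). We do not claim a lower bound for the control term alone.

## 5. The drag functional and partial controls

We finish with two variants considered in [12, §5]. In each, nonsingularity refers to the modified optimality system.

**5.1. The drag functional.** Suppose that the first term of (1.1) is replaced by

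$$
\tfrac\nu2a(u,u)+\tfrac\nu2(\alpha u,u)_\Gamma-(f,u).
$$

By [12, §5.1], the optimality system again has the form (2.2), after a shift of the adjoint pressure. In $G$, the term $-((u-u_0)^3,v_2)$ is replaced by

$$
c(u,u,v_2)+(\xi,v_2)-(f_b-\xi,v_2)_\Gamma .
$$

Each of these terms already occurs in the state equation and was estimated in Lemmas 2.1, 2.3, and 3.1. Theorems 3.3 and 4.2 and Corollary 4.1 therefore hold with the same proofs.

**5.2. Controls on part of the boundary.** Suppose that the Neumann control acts only on an open subset $\Gamma_c$ of $\Gamma$. Then $(\xi,v_1)_\Gamma$ is replaced by $(\xi,v_1)_{\Gamma_c}$. If there is no distributed control, the term $(\xi,v_1)$ is deleted as well.

The proof of Theorem 3.3 uses only the boundedness of the boundary coefficients. The theorem thus remains valid, with the control error measured in $H^{1/2}(\Gamma_c)$.

If $d=2$ and $\Gamma_c$ is a finite union of segments, count their endpoints as vertices in the definition of $r$. The boundary coefficients are then smooth on each side, so Lemma 2.3 and Theorem 4.2 apply unchanged. For adjoining controlled and uncontrolled segments, [12, §5.4] gives an energy error $O(h^{1-\epsilon})$. On the meshes (4.1)–(4.2), and for data satisfying (2.6), we obtain an energy error $O(h^k)$ and a control error $O(h^{2k})$, with $O(h^{-2})$ elements.
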